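\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\proj}{\mathrm{proj}}
\begin{document}
\title{Beyond Contraction: Algorithms and Limits for Arrow--Debreu Markets with Gaussian Endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Arrow--Debreu Markets Beyond Contraction}
\institute{}
\maketitle

\begin{abstract}
A natural way to solve an exchange market is to solve Fisher markets repeatedly, resetting each budget to the value of the agent's endowment. Liu, Huang, Li, Ge and Ye showed that this iteration is a contraction when endowments are random with sufficiently small variance. We study what can be computed once contraction is lost. Our markets have $n$ agents, $O(n)$ goods, and worst-case concave homogeneous utilities with $\kappa$-Lipschitz Fisher prices. Endowments are equal shares plus Gaussian noise of size $\delta$, small enough to keep them positive. Accuracy is measured on the scale of the imbalance left by equal budgets. Put $\Lambda=\kappa\delta\sqrt n$. The iteration can fail for every $\Lambda>1$. We prove that for $\Lambda\le\sqrt2$, any fixed accuracy is nevertheless attainable in polynomial time, with a constant number of products with the endowment matrix and its transpose. When $\Lambda$ is a large constant, no polynomial-time algorithm succeeds with $o(n)$ such products, unless PPAD has randomized polynomial-time algorithms. Finally, for every fixed $\Lambda$ and accuracy, polynomially many Fisher solves suffice if the whole matrix is read and running time is unrestricted.
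\end{abstract}

\section{Introduction}
Arrow and Debreu \cite{AD} proved that competitive equilibria exist, but their fixed-point argument does not say how to find one. For linear utilities, interior-point methods do so in polynomial time \cite{Ye}. With complementary goods the problem is PPAD-hard, already for Leontief utilities \cite{CSVY,CDT}, and small random perturbations of the data do not remove the hardness \cite{HT}.

Fisher markets are much easier. There, agent $i\in[n]$ has a fixed budget $w_i$, and one unit of each good $j\in[m]$ is for sale. Suppose that the utilities are concave, continuous, nonnegative and homogeneous of degree one (CCNH). Then the equilibrium prices $p(w)$ are the multipliers of the Eisenberg--Gale program \cite{Eis}
\[
\max_{z\ge0}\ \sum_{i}w_i\log u_i(z_i)\qquad\text{s.t.}\qquad \sum_i z_{ij}\le1\quad\forall j\in[m].
\]
In an exchange market, agent $i$ instead owns a share $e_{ij}$ of good $j$. With $E=(e_{ij})$, an equilibrium is a solution of $w=Ep(w)$. This suggests the iteration $w\leftarrow Ep(w)$, whose idea goes back at least to \cite{JMS} and which need not converge \cite{Ye}.

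Liu, Huang, Li, Ge and Ye \cite{PDHCG} combined the iteration with a GPU solver for Fisher markets and ran it with ten million agents. They explained its success by randomness. For random linear utilities and endowments of variance $\delta^2$, they proved linear convergence when
\begin{equation}\label{eq:old}
2\kappa\delta\sqrt{(m+n)\log(m+n)}<1,
\end{equation}
where $\kappa$ is a Lipschitz constant of $p$. Their contraction estimate sees the utilities only through $\kappa$, so it points beyond the linear case. \emph{Do random endowments make exchange markets tractable for worst-case utilities, even when the budget map is not a contraction?}

\subsubsection{Our Contributions.}
We consider arbitrary CCNH utilities with $\kappa$-Lipschitz prices, $m=O(n)$ goods, and Gaussian endowments (Assumptions \ref{as:u} and \ref{as:e}). An $\varepsilon$-equilibrium clears all markets, and its budget imbalance is at most $\varepsilon$ times the typical dispersion of incomes (Definition \ref{def:eq}). The answer depends on the \emph{sensitivity} $\Lambda=\kappa\delta\sqrt n$. Condition \eqref{eq:old} forces $\Lambda\to0$, and the iteration itself can fail as soon as $\Lambda>1$ (Remark \ref{rem:chaos}).
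\begin{itemize}
\item[1.] \emph{An Algorithm Past the Stability Threshold.} For $\Lambda\le\sqrt2$ and fixed $\varepsilon$, we compute an $\varepsilon$-equilibrium in polynomial time, using $O_\varepsilon(1)$ products with $E$ and $E^T$ (Theorem \ref{thm:main}). No separability, symmetry or monotonicity of $p$ is needed.
\item[2.] \emph{Hardness for Matrix-Free Methods.} At a larger constant sensitivity and a constant accuracy, the problem is PPAD-hard for algorithms that access $E$ through $o(n)$ products. With black-box access to prices, such algorithms need $2^{\Omega(n)}$ Fisher solves (Theorem \ref{thm:hard}). Matrix-free methods therefore pass from tractable to intractable between two constant values of $\Lambda$.
\item[3.] \emph{Few Fisher Solves at Every Sensitivity.} For fixed $\Lambda$ and $\varepsilon$, polynomially many Fisher solves suffice if all of $E$ is read and computation is free (Theorem \ref{thm:query}). So the limit on products cannot be dropped from the black-box bound.
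\end{itemize}
Unlike \cite{PDHCG}, we need Gaussian noise and do not obtain a linear rate. The exponent of our running time depends on $\varepsilon$ and is large. We do not claim that $\sqrt2$ is optimal.

\subsubsection{Further Related Work.}
The loss of stability at $\Lambda=1$ is the transition found by May \cite{May} for random ecosystems and by Sompolinsky, Crisanti and Sommers \cite{SCS} for random neural networks. Building a solution from many small orthogonal increments is due to Subag \cite{Sub} and Montanari \cite{Mon}. The closest algorithms are those of Montanari and Zhou \cite{MZ}, who optimize a separable function of a Gaussian matrix--vector product, and Montanari and Subag \cite{MS}, who solve equations that are themselves Gaussian processes. Here the nonlinearity is a worst-case map that couples all $n$ coordinates.

Our recursion is modeled on the stochastic representation of mean curvature flow by Soner and Touzi \cite{ST}. The bound $\sqrt2$ corresponds to the length-decreasing condition for that flow; see \cite{TW}. Contraction arguments for forward--backward stochastic equations appear in \cite{PT}. We also use Gaussian conditioning \cite{Bol,BM}, a construction of utilities in the spirit of Mantel \cite{Man}, and Rubinstein's hardness theorem for Euclidean fixed points \cite{Rub}.

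\subsubsection{Organization.}
Section \ref{sec:alg} describes the model and the algorithm, and Section \ref{sec:conv} analyzes it. Section \ref{sec:large} treats large sensitivity. Section \ref{sec:end} concludes.

\section{An Incremental Primal--Dual Method}\label{sec:alg}
We write $|\cdot|$ for the Euclidean or Frobenius norm. In every dimension we put $\|\cdot\|=|\cdot|/\sqrt n$ and $\langle u,v\rangle=u^Tv/n$. A standard Gaussian vector $g$ has i.i.d.\ $N(0,1)$ entries, so $\Ex\|Yg\|^2=\|Y\|^2$. ``Whp'' means with probability tending to one as $n\to\infty$, uniformly over the utilities. We work in real arithmetic with exact Gaussian sampling and singular value decompositions. A \emph{Fisher solve} returns $p(w)$ to within $2^{-n}$.

\begin{assumption}\label{as:u}
The utilities are CCNH, and $m\le Cn$ for a constant $C$. On $\Omega=\{w:\sum_iw_i=n,\ w_i\ge1/2\}$ the Fisher prices are unique and satisfy $|p(w)-p(w')|\le\kappa|w-w'|$.
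\end{assumption}
\begin{assumption}\label{as:e}
The endowments are $e_{ij}=\frac1n+\delta(\xi_{ij}-\frac1n\sum_l\xi_{lj})$. The $\xi_{ij}$ are i.i.d.\ $N(0,1)$ and independent of the utilities, and $0<\delta\le1/(8n\sqrt{\log(mn)})$.
\end{assumption}
The columns of $E$ sum to one, and whp all entries are at least $1/(2n)$. Since $\sum_jp_j(w)=n$, it follows that $Ep(w)\in\Omega$.

\begin{definition}\label{def:eq}
A budget vector $w\in\Omega$ is an $\varepsilon$-equilibrium if
\[
|w-Ep(w)|\le\varepsilon\,\delta\sqrt n\,|p(w)|.
\]
\end{definition}
Equal budgets achieve $\varepsilon=1+o(1)$ and no better. The prices $\bar p=p(w)$ of an $\varepsilon$-equilibrium satisfy $|p(E\bar p)-\bar p|\le\Lambda\varepsilon|\bar p|$.

\subsection{Fixed-Point Formulation}
Let $G=(\xi_{ij}/\sqrt n)$ and $\Pi=I-\frac1n\one\one^T$, so that $E=\frac1n\one\one^T+\delta\sqrt n\,\Pi G$. Whp $\|G\|_{\rm op}=O(1)$. The column means of $G$ are independent of $E$, so an algorithm can sample them itself. It can then multiply by $G$ or $G^T$ using one product with $E$ or $E^T$. Define
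\[
w(x)=\proj_\Omega(\one+\delta\sqrt n\,x),\qquad f(x)=p(w(x)).
\]
The map $f$ is $\Lambda$-Lipschitz, and $n/m\le\|f\|^2\le n$. Since $w(Gf(x))=Ef(x)$ and projections are nonexpansive, $w(x)$ is an $\varepsilon$-equilibrium whenever
\begin{equation}\label{eq:goal}
\|x-Gf(x)\|\le\varepsilon\|f(x)\|.
\end{equation}
We may assume $m\ge n$, by padding $f$ with zeros and $G$ with independent columns.

Until the end of Section \ref{sec:conv}, let $\Lambda\le\sqrt2$ and fix a small $\gamma\le1/10$. We replace $f$ by $(1-\gamma)f$, which changes $\varepsilon$ in \eqref{eq:goal} by $O(\gamma)$. Then $f$ is $L$-Lipschitz with $L=(1-\gamma)\sqrt2$, and
\[
\lambda:=L^2/2<1,\qquad 2T_0\le\|f\|^2\le n,\quad\text{where }T_0=n/(4m).
\]

\subsection{Backward Recursion}
We first construct, without using $G$, a random walk $(x_k,y_k)$ that ends near the graph of $f$. We then feed it noise extracted from $G$, so that it also ends near the subspace $x=Gy$.

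A \emph{schedule} with $K$ steps consists of $T\in[T_0,n]$ and $\theta_1,\dots,\theta_K\in[\gamma^2,1/2]$. Put $h=T/K$. For $0<\theta\le1/2$ and $Y\in\R^{m\times n}$, let $[Y]$ be $Y$ with its singular values capped at $s_\theta=L/\sqrt{1+\theta L^2}$. Define
\[
\Phi_\theta(Y)=\bigl(I-\theta[Y]^T[Y]\bigr)^{1/2}.
\]
Starting from $f_K=f$, we define $X=X_k(x)$, $Y=Y_k(x)$ and $f_{k-1}(x)$ by
\begin{equation}\label{eq:rec}
\begin{gathered}
X=\Phi_{\theta_k}(Y),\qquad \sqrt h\,Y=\Ex\bigl[f_k(x+\sqrt hXg)\,g^T\bigr],\\
f_{k-1}(x)=\Ex f_k(x+\sqrt hXg).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rec}
\begin{itemize}
\item[(1)] $\|\Phi_\theta(Y)-\Phi_{\theta'}(Y')\|\le\frac L2\|Y-Y'\|+|\theta-\theta'|$.
\item[(2)] System \eqref{eq:rec} has a unique solution. Each $f_k$ is $L$-Lipschitz, and each $\sqrt hY_k$ is $L/\sqrt{1-\lambda^2}$-Lipschitz.
\item[(3)] $\|Y_k\|_{\rm op}\le s_{\theta_k}$, and hence $X_k^2+\theta_kY_k^TY_k=I$.
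\end{itemize}
\end{lemma}
\begin{proof}
(1) Capping is the projection onto a convex set, so it is nonexpansive. The matrices $X=\Phi_\theta(Y)$ and $X'=\Phi_\theta(Y')$ are at least $(s_\theta/L)I$. From $X^2-X'^2=X(X-X')+(X-X')X'$ we get
\[
2(s_\theta/L)\|X-X'\|\le\|X^2-X'^2\|\le2\theta s_\theta\|Y-Y'\|.
\]
This gives the constant $\theta L\le L/2$. A singular value $s$ of $Y$ produces the eigenvalue $\max\{1-\theta s^2,(1+\theta L^2)^{-1}\}^{1/2}$ of $X$, which is $1$-Lipschitz in $\theta$.

(2) Suppose that $f_k$ is $L$-Lipschitz. Take any $(x,X)$ and $(x',X')$. Let $(Y,\bar y)$ and $(Y',\bar y')$ be given by the two expectations in \eqref{eq:rec}. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\|\bar y-\bar y'\|^2+h\|Y-Y'\|^2\le L^2\|x-x'\|^2+L^2h\|X-X'\|^2.
\end{equation}
With $x=x'$, this and (1) show that $X\mapsto\Phi_{\theta_k}(Y)$ is a $\lambda$-contraction. So the solution exists and is unique. At two solutions, the last term of \eqref{eq:bessel} is at most $\lambda^2h\|Y-Y'\|^2$. Both Lipschitz bounds follow.

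(3) Gaussian integration by parts gives $Y=\Ex[Df_k]X$, so $|Yv|\le L|Xv|$ for all $v$. If $v$ were a right singular vector with singular value above $s_{\theta_k}$, then $Xv=(s_{\theta_k}/L)v$, a contradiction. \qed
\end{proof}

Given independent standard Gaussian vectors $g_k\in\R^n$, the walk starts at $x_0=0$, $y_0=f_0(0)$ and moves by
\begin{equation}\label{eq:walk}
x_k=x_{k-1}+\sqrt h\,X_kg_k,\qquad y_k=y_{k-1}+\sqrt h\,Y_kg_k.
\end{equation}
Here $X_k,Y_k$ are evaluated at $x_{k-1}$. Let $r_k=\Ex\|Y_k\|^2$. We call a schedule \emph{balanced} if
\begin{equation}\label{eq:bal}
\theta_k=\max\{\theta_kr_k,\gamma^2\}\quad\forall k,\qquad T=\|y_0\|^2+h\sum_kr_k.
\end{equation}
In that case $r_k\le1$, with equality unless $\theta_k=\gamma^2$.

\subsection{Driving the Walk with the Endowment Matrix}
We access $G$ in rounds. In round $j$ we \emph{submit} a vector in $\R^m$ and a vector in $\R^n$, both determined by earlier rounds and private randomness. Gram--Schmidt with respect to $\langle\cdot,\cdot\rangle$ turns the two sequences into orthonormal vectors $\hat y_j$ and $\hat v_j$. If a submitted vector is already in the span, a new direction is chosen by a fixed rule.

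We compute $G\hat y_j$ and replace its component in $\mathrm{span}\{\hat v_i:i<j\}$ by that of a fresh standard Gaussian vector. Call the result $\alpha_j$. Likewise, $\beta_j$ is $G^T\hat v_j$ with its component in $\mathrm{span}\{\hat y_i:i\le j\}$ resampled. The next lemma is a form of the conditioning technique of \cite{Bol,BM}.

\begin{lemma}\label{lem:cond}
Each $\alpha_j$ and $\beta_j$ is standard Gaussian and independent of everything that precedes it. After $t=o(n)$ rounds, whp every $y\in\mathrm{span}\{\hat y_j\}$ satisfies
\[
\Bigl\|Gy-\sum_j\langle\hat y_j,y\rangle\alpha_j-\sum_j\langle\beta_j,y\rangle\hat v_j\Bigr\|=o(1)\|y\|.
\]
\end{lemma}
\begin{proof}
Condition on the earlier products. By rotation invariance and induction, the block of $G$ between the orthogonal complements of the directions already used is still a fresh Gaussian matrix. This gives the first claim.

Put $\Xi_{ij}=\langle\hat v_i,\alpha_j\rangle$ for $i<j$ and $\Xi_{ij}=\langle\beta_i,\hat y_j\rangle$ for $i\ge j$. By the first claim these entries are i.i.d.\ $N(0,1/n)$, so $\|\Xi\|_{\rm op}=o(1)$ whp. For $i<j$ we have $\langle\hat v_i,G\hat y_j\rangle=\langle\beta_i,\hat y_j\rangle$. Therefore $G\hat y_j=\alpha_j+\sum_i(\langle\beta_i,\hat y_j\rangle-\Xi_{ij})\hat v_i$, and the second claim follows by linearity. \qed
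\end{proof}

Algorithm \ref{alg} stores the $\alpha_j$ in a Brownian path $W$ in $\R^n$. To \emph{append} $c\alpha$ is to extend $W$ over a further interval of length $c^2$ with increment $c\alpha$, interpolating by a private Brownian bridge. Steps are grouped into at most $1/\gamma$ \emph{classes} according to $\lfloor\sqrt{\theta_k}/\gamma\rfloor$. We write $k^-$ and $k^+$ for the previous and next step in the class of $k$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{accuracy parameter $\gamma$ and number of steps $K$.}
Find a schedule satisfying \eqref{eq:bal} up to $o(1)$. Set $c_0=\|y_0\|$ and $c_k=\sqrt{hr_k}$\;
Sample $W$ privately on $[0,2h]$. Submit $(y_0,\one)$ and append $c_0\alpha_0$\;
\For{$k=1,\dots,K$}{
$a_k\leftarrow(W(kh)-W((k-1)h))/\sqrt h$\;
$b_k\leftarrow-\beta_{k^-}$, or a private standard Gaussian vector if $k$ is first in its class\;
$g_k\leftarrow X_ka_k+\sqrt{\theta_k}\,Y_k^Tb_k$, and update $(x_k,y_k)$ by \eqref{eq:walk}\;
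Submit $(Y_kg_k,\ a_k-X_kg_k)$ and append $c_k\alpha_k$\;
}
\KwOut{$w(x_K)$.}
\caption{Incremental Primal--Dual Method}\label{alg}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
The walk retains only the linear part of $f_k$ at each step. Although $f$ is merely Lipschitz, the total loss is small for a number of steps that does not depend on the dimension.

\begin{proposition}\label{prop:lin}
There is $K_0(\gamma)$ such that $\Ex\|f(x_K)-y_K\|^2\le\gamma^2T$ for every schedule with $K\ge K_0$ steps.
\end{proposition}
We prove this in Section \ref{sec:lin}, after deriving the main theorem from it.

\subsection{Correctness and Running Time}
Fix $K\ge\max\{K_0,\gamma^{-3}\}$. In the next two lemmas, constants may depend on $K$ and $\gamma$.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(1)] Whp $\|Y_k\|^2=r_k+o(1)$ for all $k$, and $\|f(x_K)-y_K\|\le2\gamma\sqrt T$.
\item[(2)] $y_0$ and the $r_k$ are $\mathrm{poly}(n)$-Lipschitz in the schedule.
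\item[(3)] For each constant $c$, the values $f_k(x)$, $Y_k(x)$ and $r_k$ can be computed to within $n^{-c}$ in polynomial time, with superpolynomially small failure probability.
\end{itemize}
\end{lemma}
\begin{proof}
(1) By Lemma \ref{lem:rec}, one step with common noise expands the mean square distance between two states by a bounded factor. So if $\varphi(x_k,y_k)$ is $1$-Lipschitz for $\|\cdot\|$, its conditional expectation given the state at time $j$ is $O(1)$-Lipschitz. Applying the Gaussian Poincar\'e inequality to each $g_j$ gives $\mathrm{Var}\,\varphi=O(T/n)$. Use this for $\sqrt h\|Y_k\|$ and for $\|f(x_K)-y_K\|$, together with Proposition \ref{prop:lin}.

(2) Repeat the computation \eqref{eq:bessel} for two schedules, using Lemma \ref{lem:rec}(1) and $\lambda<1$. Uniformly in $x$, the changes in $f_{k-1}$ and $\sqrt hY_k$ are at most a constant times
\[
\sup\|f_k-f_k'\|+|\sqrt h-\sqrt{h'}|+\sqrt h\,|\theta_k-\theta_k'|.
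\]
Induct backwards on $k$, and then run the two walks with common noise.

(3) To evaluate $Y_k(x)$ and $f_{k-1}(x)$, run $O(\log n)$ iterations of the contraction in Lemma \ref{lem:rec}(2). Since $\|f_k\|\le\sqrt n$, each expectation can be estimated from polynomially many values of $f_k$, each to inverse polynomial accuracy. The recursion has constant depth $K$ and ends in Fisher solves. The $r_k$ are estimated by simulating the walk. \qed
\end{proof}

\begin{lemma}\label{lem:bal}
A balanced schedule exists, and line 1 of Algorithm \ref{alg} takes polynomial time.
\end{lemma}
\begin{proof}
The right side of the second equation in \eqref{eq:bal} is $\Ex\|y_K\|^2$. By \eqref{eq:rec}, $f(x_K)-y_K$ is orthogonal to $y_K$ in $L^2$. Proposition \ref{prop:lin} then gives
\[
2T_0-\gamma^2T\le\Ex\|y_K\|^2\le n.
\]
By Lemma \ref{lem:rec}(3), $\theta_kr_k\le\theta_kL^2/(1+\theta_kL^2)\le1/2$. Hence
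\[
(T,\theta)\mapsto\bigl(\max\{\Ex\|y_K\|^2,T_0\},\ (\max\{\theta_kr_k,\gamma^2\})_k\bigr)
\]
maps the box of schedules continuously into itself, and it has a fixed point. If $T=T_0$, then $\Ex\|y_K\|^2>T_0$. So the fixed point has $T>T_0$ and is balanced. The box has constant dimension. By Lemma \ref{lem:reg}, a search over a grid of polynomial size satisfies \eqref{eq:bal} to within $1/n$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. Suppose that Assumptions \ref{as:u} and \ref{as:e} hold and $\kappa\delta\sqrt n\le\sqrt2$. For suitable $\gamma$ and $K$ depending only on $\varepsilon$ and $C$, Algorithm \ref{alg} returns an $\varepsilon$-equilibrium whp. It uses $2K+2$ products with $E$ or $E^T$, polynomially many Fisher solves, and polynomial additional time.
\end{theorem}
\begin{proof}
The cost follows from Lemmas \ref{lem:reg} and \ref{lem:bal}. For the analysis, rescale $x$ and $y$ so that $T=1$, and write $\approx$ for equality up to $o(1)$ whp.

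\emph{The algorithm simulates the walk.} Before step $k$, the path $W$ is known up to time $2h+\sum_{j<k}c_j^2$. By \eqref{eq:bal}, $\sum_jc_j^2\approx1$ and $c_j^2\le h+o(1)$ for $j\ge1$. So this time is at least $(k+1)h-o(1)$, and $a_k$ is available.

The $c_j$ are chosen independently of $G$. By Lemma \ref{lem:cond}, $W$ is therefore a Brownian motion independent of the $\beta_j$. Each $\beta_j$ is used at most once, so the pairs $(a_k,b_k)$ are independent standard Gaussian vectors. By Lemma \ref{lem:rec}(3), so are the $g_k$. This remains exact for the computed matrices if we cap the computed $Y_k$ and set $X_k=\Phi_{\theta_k}(Y_k)$. By Lemma \ref{lem:rec}(2), the computed trajectory stays within $o(1)$ of the exact walk driven by the same $g_k$.

\emph{The walk ends near $x=Gy$.} Put $\zeta_k=Y_kg_k$ and $\nu_k=a_k-X_kg_k$. Given the earlier pairs $(a_j,b_j)$, both are centered Gaussian vectors with bounded covariance. They are thus asymptotically orthogonal to all earlier directions. From $X_k^2+\theta_kY_k^TY_k=I$ and Lemma \ref{lem:reg}(1),
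\[
\|\zeta_k\|^2\approx r_k,\qquad\|\nu_k\|^2\approx\theta_kr_k,\qquad\langle b_k,\zeta_k\rangle\approx\sqrt{\theta_k}\,r_k .
\]
Consequently
\[
y_K\approx\sum_{j=0}^Kc_j\hat y_j,\qquad x_K\approx W(1)-\sqrt h\sum_{j=1}^K\sqrt{\theta_jr_j}\,\hat v_j .
\]
If $j\ne k^-$, then $\beta_j$ is either determined by the earlier pairs or independent of $\zeta_k$. In both cases $\langle\beta_j,\zeta_k\rangle\approx0$. Also $\langle\beta_j,y_0\rangle\approx0$. Lemma \ref{lem:cond} now gives
\[
Gy_K-x_K\approx\Bigl(\sum_{j=0}^Kc_j\alpha_j-W(1)\Bigr)+\sqrt h\sum_{j=1}^K\Bigl(\sqrt{\theta_jr_j}-\sqrt{\theta_{j^+}}\,r_{j^+}\Bigr)\hat v_j ,
\]
where the term with $j^+$ is absent if $j$ is last in its class.

The first bracket is $\approx W(1+2h)-W(1)-W(2h)$, whose norm is $\approx2\sqrt h$. By \eqref{eq:bal}, both $\sqrt{\theta_jr_j}$ and $\sqrt{\theta_j}\,r_j$ are within $\gamma+o(1)$ of $\sqrt{\theta_j}$. So each coefficient in the last sum has absolute value at most $3\gamma+o(1)$, apart from at most $1/\gamma$ coefficients that are at most $1$. As $h\le\gamma^3$,
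\[
\|Gy_K-x_K\|\le2\sqrt h+3\gamma+\sqrt{h/\gamma}+o(1)\le7\gamma .
\]
Finally, $\|y_K\|\approx1$ and $\|f(x_K)-y_K\|\le2\gamma$. Hence $\|x_K-Gf(x_K)\|\le(7+2\|G\|_{\rm op})\gamma$ and $\|f(x_K)\|\ge1/2$. This gives \eqref{eq:goal} when $\gamma$ is a small multiple of $\varepsilon$. \qed
\end{proof}

\subsection{Dimension-Free Linearization}\label{sec:lin}
The idea is that $f(x_K)$ is close to a function of boundedly many sums of the $g_k$. Such a function is almost linear in most individual $g_k$. The contraction factor $\lambda$ lets us improve any approximation of this kind.

\begin{proof}[of Proposition \ref{prop:lin}]
Rescale so that $T=1$ and $h=1/K$. Write $\|\cdot\|_2=(\Ex\|\cdot\|^2)^{1/2}$, and let $\Ex_k$ be conditional expectation given $g_1,\dots,g_k$. For a random vector $U$, define
\[
Y_k[U]=h^{-1/2}\,\Ex_{k-1}[Ug_k^T],\qquad N_kU=\Ex_kU-\Ex_{k-1}U-\sqrt h\,Y_k[U]g_k .
\]
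The $N_k$ are mutually orthogonal projections, and $h\sum_k\|Y_k[U]\|_2^2\le\|U\|_2^2$. Let $F=f(x_K)$. Then $\Ex_kF=f_k(x_k)$, $Y_k[F]=Y_k$, and $F-y_K=\sum_kN_kF$. The Poincar\'e inequality gives $\|\Ex_kF-\Ex_{k-1}F\|_2^2\le2h$. Hence $\|N_kF\|_2^2\le2h$ and $\|F-\Ex F\|_2^2\le2$.

Given a partition of $[K]$ into cells $S$, let $F'$ be the conditional expectation of $F$ given the sums $\sum_{k\in S}g_k$. Let $\mathcal E(M)$ be the least value of $\|F-F'\|_2$ over partitions with at most $M$ cells. Fix a minimizing partition and $s\in(0,1)$. Call $k$ \emph{early} if its cell has at least $sK$ elements larger than $k$, and \emph{late} otherwise. At most $M(sK+1)$ indices are late.

For a cell $S$, and $t$ at most its last early index, put
\[
Z^S_t=h^{-1/2}\,\Ex_t[F'g_l^T],\qquad l\in S,\ l>t .
\]
By symmetry this does not depend on $l$, so it is a martingale in $t$. Bessel's inequality over the at least $sK$ choices of $l$ gives $\|Z^S_t\|_2^2\le2/s$. Therefore
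\begin{equation}\label{eq:energy}
\sum_S\sum_t\|Z^S_t-Z^S_{t-1}\|_2^2\le2M/s .
\end{equation}

\emph{Step 1: few cells imply linearity.} Let $k\in S$ be early. Then $Y_k[F']=Z^S_{k-1}$. Shifting $g_k$ has the same effect on $F'$ as shifting a later $g_l$ in $S$. Integration by parts in $g_l$ thus shows that the Jacobian of $\Ex_kF'$ in $g_k$ is $\sqrt hZ^S_k$. By the Poincar\'e inequality, $\|N_kF'\|_2^2\le h\|Z^S_k-Z^S_{k-1}\|_2^2$. Treating early and late indices separately, we obtain
\begin{equation}\label{eq:step1}
\|F-y_K\|_2\le\mathcal E(M)+\sqrt{2Mh/s}+\sqrt{2M(s+h)} .
\end{equation}

\emph{Step 2: refinement.} Split $[K]$ into $J$ intervals of length at most $K/J+1$, and split $(0,1/2]$ into $J$ equal intervals. Let $t(k)$ be the integer just before the interval containing $k$. Let $\theta_k'$ be the right endpoint of the interval containing $\theta_k$. Refine the partition according to $t(k)$, $\theta_k'$, and whether $k$ is early. This gives at most $2MJ^2$ cells. With $S(k)$ the old cell of $k$, set
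\[
x'=\sqrt h\sum_{k\text{ early}}\Phi_{\theta_k'}\bigl(Z^{S(k)}_{t(k)}\bigr)g_k .
\]
The coefficient is the same throughout each new cell. It depends only on the sums of the old cells up to time $t(k)$, and these are sums of new cells. So $x'$ is a function of the new cell sums, and $\mathcal E(2MJ^2)\le\|F-f(x')\|_2\le L\|x_K-x'\|_2$.

The terms of $x_K-x'$ are martingale differences. For early $k$, apply Lemma \ref{lem:rec}(1) with
\[
Y_k-Z^{S(k)}_{t(k)}=Y_k[F-F']+\bigl(Z^{S(k)}_{k-1}-Z^{S(k)}_{t(k)}\bigr).
\]
Each increment in \eqref{eq:energy} occurs in the last bracket for at most $K/J+1$ indices $k$. For late $k$, use $\|X_k\|\le1$. This yields
\[
\mathcal E(2MJ^2)\le\lambda\,\mathcal E(M)+\sqrt{2M(1/J+h)/s}+L/J+L\sqrt{M(s+h)} .
\]
Given $M$, choose $s$ small, then $J$ large, then $K$ large, so that the last three terms total at most $(1-\lambda)\gamma/4$. Start from $\mathcal E(1)\le\sqrt2$ and repeat a bounded number of times. We obtain $M=M(\gamma)$ with $\mathcal E(M)\le\gamma/2$ for all large $K$. For this $M$, take $s$ small and then $K$ large in \eqref{eq:step1}. \qed
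\end{proof}

\section{Extension to Markets with Large Sensitivity}\label{sec:large}
We first show that Fisher prices can follow an arbitrary smooth map.

\begin{lemma}\label{lem:real}
Let $\chi:\R^n\to\{v\in\R_+^{m'}:\sum_jv_j=n\}$ be twice continuously differentiable. There are CCNH utilities on $n+m'$ goods whose unique Fisher prices are $p(w)=\frac12(w,\chi(w))$ for all $w\in\Omega$.
\end{lemma}
\begin{proof}
Write a price vector with total $n$ as $p=\frac12(s,v)$, and let $\Psi=|s|^2+\eta|v-\chi(s)|^2$. For small $\eta>0$, the second derivative of $\Psi$ on this simplex in direction $(\dot s,\dot v)$ is at least $|\dot s|^2+2\eta|\dot v-D\chi\,\dot s|^2$. So $\Psi$ is strongly convex, and
\[
\mathcal C_i(p)=\exp\bigl(\eta'(s_i-\Psi/(2n))\bigr)
\]
is concave for small $\eta'>0$. Define $u_i(z)=\min_pp^Tz/\mathcal C_i(p)$, the minimum being over the simplex. This utility is CCNH. By concave duality, one unit of it costs $\mathcal C_i(p)$.

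By Eisenberg--Gale duality, the Fisher prices are the maximizers of $\sum_iw_i\log\mathcal C_i(p)$ on the simplex. This sum equals $\frac{\eta'}2(|w|^2-|s-w|^2-\eta|v-\chi(s)|^2)$. \qed
\end{proof}

We use $m'=4n$. Given angles $\varphi\in\R^n$, let block $i$ of $\chi$ be
\[
\tfrac14(1+\cos\varphi_i,\ 1-\cos\varphi_i,\ 1+\sin\varphi_i,\ 1-\sin\varphi_i).
\]
The angles will be a function of $x=(w-\one)/(\delta\sqrt n)$. Then
\begin{equation}\label{eq:circle}
p(w)=\Gamma(\varphi)+\tfrac12\delta\sqrt n\,(x,0),\qquad \Gamma(\varphi)=p^0+R\sum_i(\cos\varphi_i\,\mathbf e_i+\sin\varphi_i\,\mathbf e_i').
\end{equation}
Here $R=\sqrt2/8$ and $\|\Gamma\|<1$. The vectors $\mathbf e_i,\mathbf e_i'$ are orthonormal in the Euclidean sense and orthogonal to the constant vector $p^0$.

\begin{remark}\label{rem:chaos}
Take $\varphi=\Lambda x/R$, which gives sensitivity $\Lambda+o(1)$. Run any fixed number of steps of $w\leftarrow Ep(w)$ from equal budgets. Only products with $G$ occur, so $G$ maps the orthonormalized price iterates to independent Gaussian vectors. The law of large numbers then shows that $D_k=\|p(w^k)-p(w^{k-1})\|^2$ obeys
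\[
D_{k+1}=2R^2\bigl(1-e^{-\Lambda^2D_k/(2R^2)}\bigr)+o(1).
\]
For $\Lambda>1$ the limiting recursion tends to a positive value, so the iteration does not settle. This is the instability of \cite{SCS}.
\end{remark}

\subsection{Hardness for Matrix-Free Methods}
\begin{fact}[Rubinstein \cite{Rub}]\label{fact}
There are constants $L_1$ and $\varepsilon_1\in(0,1)$ such that the following holds. Given an $L_1$-Lipschitz map $\psi$ of $[-\frac12,\frac12]^n$ into itself, finding $u$ with $\|u-\psi(u)\|\le\varepsilon_1$ is PPAD-hard if $\psi$ is given by a circuit. If $\psi$ is a black box, constant success probability requires $2^{\Omega(n)}$ evaluations.
\end{fact}

The next lemma says that when the angles turn quickly with the budgets, an algorithm with few products cannot control their fine position.

\begin{lemma}\label{lem:rigid}
For every $\mu>0$ there are constants $\omega,\ell,\varepsilon_2>0$ with the following property. Suppose an algorithm makes $o(n)$ products with $G$ and $G^T$ and outputs $x,\varphi\in\R^n$. Whp, if
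\[
\max_i|\varphi_i-\omega x_i|\le2\ell\qquad\text{and}\qquad\|x-G\Gamma(\varphi)\|\le\varepsilon_2,
\]
then at most $\mu n$ of the $\varphi_i$ lie in $\ell\mathbb Z$.
\end{lemma}
\begin{proof}
Take $\iota$ small in terms of $\mu$, and put $\omega=(\pi/R+2)/\iota$. Then take $\ell$ small with $2\pi/\ell$ an integer, and put $\varepsilon_2=\iota\ell$. Arrange the products in rounds $1,\dots,t$ with $t=o(n)$, submitting $y=\Gamma(\varphi)$ last.

The coefficient vectors $(\langle\hat y_j,y\rangle)_j$ and $(\langle\beta_j,y\rangle)_j$ have bounded Euclidean norm whp. Round them to a point $(c,d)$ of a fixed net of mesh $t/n$, which has $e^{o(n)}$ points. By Lemma \ref{lem:cond},
\begin{equation}\label{eq:expand}
\Bigl\|y-\sum_jc_j\hat y_j\Bigr\|=o(1),\qquad\Bigl\|x-\sum_j(c_j\alpha_j+d_j\hat v_j)\Bigr\|\le\varepsilon_2+o(1).
\end{equation}
Let $k$ be the first index with $\sum_{j>k}c_j^2\le\ell^2$. Put $\tau^2=\sum_{j>k}d_j^2$ and
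\begin{align*}
y^0&=\sum_{j\le k}c_j\hat y_j,& x^0&=\sum_{j<k}c_j\alpha_j+\sum_{j\le k}d_j\hat v_j,\\
A&=\sum_{j\ge k}c_j\alpha_j,& B&=\sum_{j>k}d_j\beta_j .
\end{align*}
For a fixed net point, $x^0$ and $y^0$ are determined before round $k$. The vectors $A$ and $B$ are independent of them and have i.i.d.\ Gaussian entries. The entries of $A$ have variance greater than $\ell^2$, and those of $B$ have variance $\tau^2$. Each law of large numbers used below concerns only these four vectors, and it fails by a fixed amount with probability $e^{-\Omega(n)}$. So each holds whp for all net points simultaneously.

Let $\varphi_i^0$ be the angle of $y^0$ in the plane of $\mathbf e_i,\mathbf e_i'$, taken to be $0$ if that component vanishes. Let $\Delta_i\in[-\pi,\pi]$ equal $\varphi_i-\varphi_i^0$ modulo $2\pi$. Since $\|y-y^0\|\le\ell+o(1)$, plane geometry gives
\begin{equation}\label{eq:angle}
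\|R\sin\Delta\|\le\ell+o(1),\qquad\|\Delta\|\le\pi\ell/R+o(1).
\end{equation}

\emph{The left products must cancel $A$.} The number $x_i$ is within $(|\Delta_i|+2\ell)/\omega$ of the set $\mathcal L_i=(\varphi_i^0+2\pi\mathbb Z)/\omega$. The root mean square of these distances is at most $\iota\ell+o(1)$.

If $\ell$ is small relative to the spacing $2\pi/\omega$, a Gaussian of variance $\ell^2$ and arbitrary mean has root mean square distance at least $(1-\iota)\ell$ from $\mathcal L_i$. The same holds for larger variance, by conditioning on part of the noise. This applies to $x_i^0+A_i$. By \eqref{eq:expand}, $\|x-x^0-A\|\le\tau+\varepsilon_2+o(1)$. Therefore
\[
\tau\ge(1-3\iota)\ell-o(1).
\]

\emph{This forces the angles to follow $B$.} By the definition of $d$, we have $\tau=\langle B/\tau,y\rangle+o(1)$. Let $z_i$ and $z_i'$ be the components of $B/\tau$ tangent and normal to circle $i$ at angle $\varphi_i^0$. They are i.i.d.\ $N(0,1)$, and $\langle B/\tau,\Gamma(\varphi^0)\rangle=o(1)$. Hence
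\[
\tau=\langle z,R\sin\Delta\rangle+\langle z',R(\cos\Delta-1)\rangle+o(1).
\]
Split the second term according to whether $|z_i'|\le\ell^{-1/2}$. By \eqref{eq:angle} and the Gaussian tail bound, it is $O(\ell^{3/2})$. So $\langle z,R\sin\Delta\rangle\ge(1-4\iota)\ell$. Together with \eqref{eq:angle} and $\|z\|=1+o(1)$, this gives
\[
\|R\sin\Delta-\ell z\|^2\le9\iota\ell^2 .
\]

Thus all but an $O(\sqrt\iota+\ell^2)$ fraction of indices satisfy $|\Delta_i|\le1$ and $|z_i-R\sin\Delta_i/\ell|\le\iota^{1/4}$. If such an index has $\varphi_i\in\ell\mathbb Z$, then $\Delta_i\in\ell\mathbb Z-\varphi_i^0$. So $z_i$ is within $\iota^{1/4}$ of a set determined by $\varphi_i^0$ whose points are at least $R/2$ apart. This event has probability $O(\iota^{1/4})$. The total fraction is below $\mu$ for small $\iota$ and $\ell$. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
There are absolute constants $\Lambda_0,\varepsilon_0>0$ with the following property. Suppose an algorithm accesses $E$ only through $o(n)$ products with $E$ and $E^T$. Suppose it finds an $\varepsilon_0$-equilibrium with probability at least $2/3$ whenever Assumptions \ref{as:u} and \ref{as:e} hold with $m=5n$ and $\kappa\delta\sqrt n\le\Lambda_0$.
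\begin{itemize}
\item[(1)] If it accesses the utilities only through Fisher solves, it makes $2^{\Omega(n)}$ of them.
\item[(2)] If it runs in polynomial time when given a circuit for Fisher solves, then every problem in PPAD has a randomized polynomial-time algorithm.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\psi$ from Fact \ref{fact}, and extend it to $[-1,1]^n$ by first projecting onto the smaller cube. Projecting an approximate fixed point of the extension gives one of $\psi$.

For $s\in\R^n$, choose integers $j_i$ with $|s_i-2j_i|\le1$, and let $u_i=(-1)^{j_i}(s_i-2j_i)$. Define
\[
H_i(s)=2j_i+(-1)^{j_i}\,\proj_{[-1,1]}\bigl(2(u_i-\psi_i(u))/\varepsilon_1\bigr).
\]
When $s_i$ is an odd integer, both choices of $j_i$ give the same $u_i$ and give $H_i(s)=s_i$. So $H$ is well defined and $2(1+L_1)/\varepsilon_1$-Lipschitz, and $|H_i(s)-s_i|\le2$. If $H_i(s)$ is not an integer, then $|u_i-\psi_i(u)|\le\varepsilon_1/2$.

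Apply Lemma \ref{lem:rigid} with $\mu=\varepsilon_1^2/3$, and put $\varepsilon_0=\varepsilon_2/2$. Take any admissible inverse polynomial $\delta$, and use the angles $\varphi=\ell H(\omega x/\ell)$. Mollify $\chi$ at a scale so fine that it changes by less than $2^{-n-1}$. This preserves its Lipschitz bound and keeps its values in the simplex. Lemma \ref{lem:real} gives a market whose sensitivity is at most an absolute constant $\Lambda_0$. A Fisher solve can be answered by \eqref{eq:circle} with one evaluation of $\psi$.

Sample $G$, run the algorithm, and suppose it returns an $\varepsilon_0$-equilibrium $w$. Then $\|x-\Pi Gp(w)\|\le\varepsilon_0\|p(w)\|$. Since $\delta\sqrt n\to0$, \eqref{eq:circle} implies $\|x\|=O(1)$ and $\|p(w)-\Gamma(\varphi)\|=o(1)$. The output is independent of $(I-\Pi)G$, so $\|(I-\Pi)Gp(w)\|=o(1)$ whp. The hypotheses of Lemma \ref{lem:rigid} therefore hold.

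Hence at most $\mu n$ coordinates of $H(\omega x/\ell)$ are integers. The corresponding point $u$ satisfies $\|u-\psi(u)\|^2\le\varepsilon_1^2/4+\frac94\mu=\varepsilon_1^2$. Both claims follow from Fact \ref{fact}. \qed
\end{proof}

\subsection{Polynomially Many Fisher Solves}
An algorithm that reads all of $E$ escapes part (1). The reason is that \eqref{eq:goal} has solutions that resemble Gaussian vectors, and on such vectors $f$ can be learned.

\begin{theorem}\label{thm:query}
Fix $\Lambda$ and $\varepsilon>0$. Suppose that Assumptions \ref{as:u} and \ref{as:e} hold and $\kappa\delta\sqrt n\le\Lambda$. Given $E$ and unrestricted running time, an $\varepsilon$-equilibrium can be found whp with polynomially many Fisher solves.
\end{theorem}
\begin{proof}
Let $f(x)=p(w(x))$, and let $\eta>0$ be small. By the intermediate value theorem, some $q\in[n/m,2n]$ satisfies $\Ex\|f(\sqrt q\,g)\|^2=(1-\eta^2)q$. Sampling on a grid finds a $q$ for which this holds up to a factor $1+o(1)$. Rescale so that $q=1$.

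Since $\Ex\|Df(g)\|^2\le\Lambda^2$, the Hermite terms of $f$ of degree above $\Lambda^2/\eta^2$ have $L^2$ norm at most $\eta$. There are polynomially many other coefficients, and we estimate them with total error $o(1)$. Choose a $\Lambda$-Lipschitz map $\hat f$ that matches these estimates up to $o(1)$ and has $\Ex\|\hat f(g)\|^2=1-\eta^2+o(1)$. It can be taken from a finite $L^2$-net of Lipschitz maps obeying the same bound as $f$. Then $\|f(g)-\hat f(g)\|_2\le2\eta+o(1)$.

By Gaussian concentration, the set $\mathcal B=\{x:\|f(x)-\hat f(x)\|>3\eta\}$ has Gaussian measure $e^{-\Omega(n)}$. There is also a set $S$ of measure $1-o(1)$, determined by $\hat f$, on which $\|x\|^2$ and $\|\hat f(x)\|^2+\eta^2$ both equal $1+o(1)$. With $\phi_\eta$ the density of $N(0,\eta^2I)$, define
\[
Z(U)=\int_{U\cap S}\phi_\eta(x-G\hat f(x))\,dx .
\]
We output $w(x)$ for a sample $x$ from $Z(\cdot)/Z(S)$.

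Averaging the integrand over $G$ gives the Gaussian density of variance $\|\hat f(x)\|^2+\eta^2$ at $x$. So $\Ex Z(U)=e^{o(n)}\,\mathbb P(g\in U\cap S)$. Similarly, $\Ex Z(S)^2$ integrates, over $(x,x')\in S^2$, the density of $n$ i.i.d.\ Gaussian pairs. Their $2\times2$ covariance is $\eta^2I$ plus the Gram matrix of $\hat f(x),\hat f(x')$. Rounding it to a grid of mesh $1/n$ changes the density on $S^2$ by a bounded factor. Each of the $O(n^3)$ rounded densities integrates to at most one, so $\Ex Z(S)^2=O(n^3)$.

By the Paley--Zygmund inequality, $Z(S)\ge e^{-o(n)}$ with probability at least $e^{-o(n)}$. By Gaussian isoperimetry, whp $G$ is within Frobenius distance $o(1)$ of a matrix with this property. Such a perturbation changes the integrand on $S$ by a factor $e^{o(n)}$. Hence $Z(S)\ge e^{-o(n)}$ whp.

Markov's inequality gives $Z(\mathcal B)\le e^{-\Omega(n)}$ whp. Points with $\|x-G\hat f(x)\|>\sqrt\eta$ contribute at most $\mathrm{vol}(S)\,\eta^{-n}e^{-n/(2\eta)}$, which is below $e^{-n}$ for small $\eta$. So whp the sample satisfies $\|x-Gf(x)\|\le\sqrt\eta+3\eta\|G\|_{\rm op}$ and $\|f(x)\|\ge1/2$. This gives \eqref{eq:goal}. \qed
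\end{proof}

\section{Conclusion}\label{sec:end}
With Gaussian endowments and $O(n)$ goods, tractability extends past the point where budget iteration becomes unstable. For all CCNH utilities with $\kappa\delta\sqrt n\le\sqrt2$, any fixed accuracy is attainable in polynomial time with a constant number of matrix--vector products. At a larger constant sensitivity, methods with $o(n)$ products face PPAD-hardness. It remains open where this transition lies, whether polynomial-time algorithms that read the whole matrix can pass it, and whether the results hold for sparse endowments.

\end{document}
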